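\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\qed}{\hfill \rule{7pt}{7pt}}
\newcommand{\med}{{\rm median}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof that the Egalitarian Mechanism is\\ Peak Group Strategyproof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the rationing models of Bochet et al.~\cite{bim,bims}, a commodity moves
without payments from suppliers to demanders along the links of a bipartite
graph, and each agent has single-peaked preferences over the amount she
transfers. Chandramouli and Sethuraman~\cite{cs11} proved that the egalitarian
mechanism is {\em peak group strategyproof}: on a fixed graph, a coalition that
misreports its peaks cannot help one member without hurting another. This holds
both when the demands are fixed and when the demanders are strategic too.

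We give a short proof of this theorem for both models. The egalitarian
allocation turns out to be the feasible allocation closest to the reported peaks
in $L_1$ distance, with ties broken by least Euclidean norm. A few lines of
convexity, adapted from work of Dekel, Fischer and Procaccia~\cite{dfp} on
regression, then show that a misreport of peaks that hurts none of the
misreporting agents leaves the whole allocation unchanged.
\end{abstract}

\section{Introduction}

Bochet et al.~\cite{bim,bims} consider markets in which prices cannot be used to
match supply with demand, and in which only some supplier-demander pairs can
trade. Each agent has an ideal amount to send or receive, her {\em peak}, which
only she knows. In the {\em one-sided} model~\cite{bim} the agents are the
suppliers, who must jointly meet fixed demands. In the {\em two-sided}
model~\cite{bims} the demanders are agents as well. For each model they define an
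{\em egalitarian} mechanism and prove that no single agent gains by reporting a
false peak.

The main theorem of Chandramouli and Sethuraman~\cite[Theorems 2 and 3]{cs11}
extends this guarantee to coalitions. The obstacle they face is that a minimum
cut divides the market into a part with excess supply and a part with excess
demand, and a misreport may move this cut. They take a smallest counterexample,
treat the two ways in which the old and new cuts can differ, and in each case
delete a piece of the network. Once the cuts agree, they appeal to an invariance
property of the egalitarian algorithm. This is done separately for each model.

Our contribution is a proof of the same theorem that needs no smallest
counterexample and never compares two cuts or two runs of the algorithm. It
rests on the following description, valid in both models:
\begin{quote}
{\em Among all feasible allocations $z$, the egalitarian allocation for the peaks
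$p$ minimizes $\sum_k |z_k-p_k|$ and, subject to that, minimizes $\sum_k z_k^2$.}
\end{quote}
This concerns a single profile of peaks, and we verify it directly from the
algorithm. The feasible set is convex and does not depend on the reports, and
these two facts are all that the incentive argument (Lemma~\ref{lem:fit}) uses.
The only thing we take from Bochet et al.\ is that their mechanisms are well
defined.

The ingredients have a history. Dekel, Fischer and Procaccia~\cite{dfp} showed
that regression by least absolute deviations over a convex class, with ties
broken by a strictly convex function, is group strategyproof when each agent
controls one data point; Chen et al.~\cite{cpps} give a weighted version, stated
for single-peaked preferences. Lemma~\ref{lem:fit} is their result in our
notation, and its proof, which we give in full, is a condensed form of their
argument. Lemma~\ref{lem:fill} is an elementary case of
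Fujishige's~\cite{fuj} connection between lexicographic optimality and least
squares. What we add is the observation that both egalitarian mechanisms are
regression rules of this kind, which we have not seen elsewhere. Kawase et
al.~\cite{kssy} use the same two objectives for fractional assignment, where each
agent controls several coordinates and group strategyproofness fails.

Within the rationing literature, the method of~\cite{cs11} has been extended to
wider classes of rules by Chandramouli and Sethuraman~\cite{cs13} and by
Flores-Szwagrzak~\cite{fs}. Moulin~\cite{mou} takes a different route, in which
convexity is also central. He extends Sprumont's uniform rule~\cite{spr} to any
closed convex feasible set by equalizing, in the leximin order, the agents' gains
from a feasible benchmark, and proves that this rule is group strategyproof. The
benchmark zero gives the two-sided egalitarian mechanism, but zero is not feasible
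in the one-sided model. The argument below replaces leximin comparisons by one
quadratic identity, and applies to both models.

\section{Models and Notation}

Let $S$ and $D$ be finite sets of suppliers and demanders, and let
$G\subseteq S\times D$ be the set of links. For $X\subseteq S$, let $f(X)$ be the
set of demanders linked to some member of $X$. For a vector $z$ and a set $X$ of
indices, write $z_X=\sum_{k\in X}z_k$. A {\em flow} $\varphi\in\mathbb{R}_+^G$
implements the transfers $x_i(\varphi)=\sum_j\varphi_{ij}$ and
$y_j(\varphi)=\sum_i\varphi_{ij}$. These always satisfy $x_S=y_D$ and
$x_X\le y_{f(X)}$ for all $X\subseteq S$.

The set $N$ of agents is $S$ in the one-sided model and $S\cup D$ in the
two-sided model. An {\em allocation} $z\in\mathbb{R}_+^N$ lists the agents'
transfers. We write $p$ for the vector of peaks, with $p_i=s_i$ for a supplier and
$p_j=d_j$ for a demander. The weak preference $R_k$ of agent $k$ is
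{\em single-peaked}: she strictly prefers $t$ to $t'$ whenever $t'<t\le p_k$ or
$p_k\le t<t'$. No symmetry about the peak is assumed. We use the definition in the
form
\begin{equation}\label{eq:sp}
t'\,R_k\,t \ \text{ and }\ t'\ne t \quad\Longrightarrow\quad (t'-t)(p_k-t)>0 .
\end{equation}

The graph is fixed, and a mechanism maps reported peaks to a feasible allocation.
Suppose it selects $z$ at $p$ and $z'$ at $p'$, where $p'$ agrees with $p$ outside
a coalition $A\subseteq N$. The mechanism is {\em peak group strategyproof} if,
for all preferences and all such $A$ and $p'$, whenever $z'_k\,R_k\,z_k$ for every
$k\in A$, no $k\in A$ strictly prefers $z'_k$ to $z_k$. We shall obtain the
stronger conclusion $z'=z$.

\section{The One-sided Model}

\subsection{Model}

Demander $j$ must receive exactly $d_j$, and supplier $i$ must send an amount in
$[\ell_i,u_i]$. These data are public. The set of feasible allocations,
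\[
K=\{x(\varphi)\;:\;\varphi\in\mathbb{R}_+^G,\ \ y(\varphi)=d,\ \
\ell\le x(\varphi)\le u\},
\]
is assumed to be nonempty. It is convex and does not depend on the peaks. As
in~\cite{cs11}, true and reported peaks lie in $[\ell_i,u_i]$; a peak outside this
interval is replaced by the nearer endpoint.

Given peaks $s$, join a source to each supplier $i$ with capacity $s_i$, join each
demander $j$ to a sink with capacity $d_j$, and give the links infinite capacity.
Let $M_-$ be the set of suppliers on the source side of the smallest minimum cut
of this network, and put
\[
M_+=S\setminus M_-,\qquad Q_+=f(M_-),\qquad Q_-=D\setminus Q_+ .
\]

\subsection{Egalitarian Mechanism}\label{ss:egal}

Both mechanisms are built from one {\em filling procedure}. Its input is a set $M$
of suppliers, a set $Q$ of demanders, and an interval $[a_i,b_i]$ for each
$i\in M$. A level $\lambda$ rises from zero, and each supplier still present
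offers $\med(a_i,\lambda,b_i)$. As soon as some nonempty set of these suppliers
offers exactly the total demand of the remaining demanders linked to it, the
largest such set leaves, together with those demanders. Its members are assigned
their current offers. A supplier who never leaves is assigned $b_i$.

Let $X_1,\dots,X_r$ be the sets that leave, at levels
$\lambda_1\le\dots\le\lambda_r$. Let $X_{r+1}$ be the rest of $M$, possibly empty,
and choose $\lambda_{r+1}$ above the other levels and above $b_i$ for all
$i\in X_{r+1}$. Put $T_h=X_1\cup\dots\cup X_h$, with $T_0=\varnothing$. By
construction, the output $x$ satisfies
\begin{equation}\label{eq:fill}
x_i=\med(a_i,\lambda_h,b_i)\quad (i\in X_h,\ h\le r+1),
\qquad
x_{T_h}=d_{f(T_h)\cap Q}\quad (h\le r).
\end{equation}

The {\em egalitarian allocation} $x$ comes from two runs: one on $(M_-,Q_+)$ with
the intervals $[\ell_i,s_i]$, and one on $(M_+,Q_-)$ with the intervals
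$[s_i,u_i]$. The output of each run is implemented by a flow from its suppliers
that exactly meets the demands of its demanders (\cite{bim}; see
also~\cite[\S3.2]{cs11}).\footnote{This just says that the mechanism is well
defined, and we recall why. Both runs start with $a_X\le d_{f(X)\cap Q}$ for all
$X\subseteq M$: the first because $K\ne\varnothing$, the second because a maximum
flow in the network above sends the peaks of $M_+$ into $Q_-$. Sets leave as soon
as they become tight, so the offers keep satisfying these inequalities, and by the
max-flow min-cut theorem some flow within the demands carries $x$. Its value
$d_{f(T_r)\cap Q}+b_{M\setminus T_r}$ is the capacity of a cut, so it is a maximum
flow for the supplier capacities $b$. That maximum is $d_Q$: in the first run by
the choice of $M_-$, in the second because every point of $K$ serves $Q_-$ from
$M_+$ alone.} Thus $x\in K$, $x_{M_-}=d_{Q_+}$ and $x_{M_+}=d_{Q_-}$.

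\begin{lemma}\label{lem:fill}
Let $x$ be the output of the filling procedure on $(M,Q)$ with intervals
$[a_i,b_i]$. Suppose $z\in\mathbb{R}^M$ satisfies $a\le z\le b$, $z_M=x_M$, and
$z_X\le d_{f(X)\cap Q}$ for all $X\subseteq M$. Then $\|x\|_2\le\|z\|_2$.
\end{lemma}

\noindent
{\bf Proof.}
For $i\in X_h$, the point of $[a_i,b_i]$ nearest to $\lambda_h$ is $x_i$, so
$(x_i-\lambda_h)(z_i-x_i)\ge0$. Hence
$z_i^2-x_i^2\ge 2x_i(z_i-x_i)\ge 2\lambda_h(z_i-x_i)$. Adding these inequalities,
and summing by parts with $z_M=x_M$, we get
\[
\|z\|_2^2-\|x\|_2^2\;\ge\;2\sum_{h=1}^{r+1}\lambda_h\,(z_{X_h}-x_{X_h})
\;=\;2\sum_{h=1}^{r}(\lambda_{h+1}-\lambda_h)(x_{T_h}-z_{T_h}).
\]
Every term of the last sum is nonnegative by~(\ref{eq:fill}).
\qed

\subsection{Group Strategyproofness}

Call $z$ a {\em best fit} to $p$ in a set $K$ if $z$ minimizes $\|z-p\|_1$ over
$K$ and has the least Euclidean norm among all the minimizers. The next lemma,
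which is essentially due to Dekel et al.~\cite{dfp}, is the only place where two
reports are compared. The idea is to move the two outcomes slightly toward each
other.

\begin{lemma}\label{lem:fit}
Let $K\subseteq\mathbb{R}_+^N$ be convex, and let each $R_k$ be single-peaked with
peak $p_k$. Let $z$ and $z'$ be best fits in $K$ to $p$ and $p'$ respectively. If
$z'_k\,R_k\,z_k$ for every $k$ with $p'_k\ne p_k$, then $z'=z$.
\end{lemma}

\noindent
{\bf Proof.}
Put $v=z'-z$. For $0<\varepsilon<1$, the points $w=z+\varepsilon v$ and
$w'=z'-\varepsilon v$ lie in $K$. If $\varepsilon$ is small enough, then for every
$k$,
\begin{equation}\label{eq:key}
|w_k-p_k|+|w'_k-p'_k|\;\le\;|z_k-p_k|+|z'_k-p'_k| .
\end{equation}
Indeed, if $p'_k=p_k$, this follows from the convexity of $t\mapsto|t-p_k|$. If
$p'_k\ne p_k$, then by~(\ref{eq:sp}) $v_k$ is zero or points from $z_k$ toward
$p_k$. So the first term falls by exactly $\varepsilon|v_k|$, while the second
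rises by at most $\varepsilon|v_k|$.

Summing~(\ref{eq:key}) gives
$\|w-p\|_1+\|w'-p'\|_1\le\|z-p\|_1+\|z'-p'\|_1$. Since $z$ and $z'$ minimize their
respective distances, so do $w$ and $w'$. The tie-breaking rule now yields
\[
0\;\le\;\|w\|_2^2+\|w'\|_2^2-\|z\|_2^2-\|z'\|_2^2
\;=\;-2\varepsilon(1-\varepsilon)\|v\|_2^2 ,
\]
and therefore $v=0$.
\qed

\begin{theorem}\label{th:one}
In the one-sided model, the egalitarian allocation is a best fit to the reported
peaks in $K$. Consequently, the egalitarian mechanism is peak group strategyproof.
\end{theorem}

\noindent
{\bf Proof.}
Let $x$ be the egalitarian allocation for the peaks $s$. Every $z\in K$ has
$z_{M_-}\le d_{Q_+}$, and hence $z_{M_+}\ge d_{Q_-}$. Therefore
\[
\|z-s\|_1\;\ge\;(s_{M_-}-z_{M_-})+(z_{M_+}-s_{M_+})
\;\ge\;(s_{M_-}-d_{Q_+})+(d_{Q_-}-s_{M_+}).
\]
Both inequalities are tight for $z=x$. So $x$ minimizes the distance to $s$, and
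both are tight for any other minimizer $z$.

For such a $z$, the first equality gives $z_i\in[\ell_i,s_i]$ on $M_-$ and
$z_i\in[s_i,u_i]$ on $M_+$. The second gives $z_{M_-}=d_{Q_+}=x_{M_-}$ and
$z_{M_+}=d_{Q_-}=x_{M_+}$. In a flow implementing $z$, the suppliers in $M_-$ thus
fill $Q_+$, and those in $M_+$ send only to $Q_-$. Hence Lemma~\ref{lem:fill}
applies to each of the two runs, and $\|x\|_2\le\|z\|_2$. So $x$ is a best fit, and
Lemma~\ref{lem:fit} gives the second assertion.
\qed

\section{The Two-sided Model}

\subsection{Model}

Now $N=S\cup D$ and $p=(s,d)$, and a coalition may contain agents from both sides.
Every flow is allowed, so the set of feasible allocations is
\[
K=\{(x(\varphi),y(\varphi))\;:\;\varphi\in\mathbb{R}_+^G\}.
\]
Again $K$ is convex and does not depend on the peaks.

We use the same description of the egalitarian allocation $(x,y)$
as~\cite[\S4.1]{cs11}. The vector $x$ is the output of the filling procedure on
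$(S,D)$ with the intervals $[0,s_i]$. The vector $y$ is obtained in the same way
with the two sides exchanged, using the intervals $[0,d_j]$ and treating the $s_i$
as demands. The pair $(x,y)$ belongs to $K$~\cite{bims}.\footnote{As in the
previous footnote, each of $x$ and $y$ is carried by a maximum flow for the
capacities $(s,d)$. Fix a minimum cut. Using the first flow on its source side and
the second on its sink side implements $(x,y)$.}

\subsection{Group Strategyproofness}

\begin{theorem}\label{th:two}
In the two-sided model, the egalitarian allocation is a best fit to the reported
peaks in $K$. Consequently, the egalitarian mechanism is peak group strategyproof.
\end{theorem}

\noindent
{\bf Proof.}
Take any $z\in K$ and a flow implementing it. If an agent exceeds her peak by
$\delta>0$, remove a total of $\delta$ from the flow on her links. Her distance to
her peak falls by $\delta$, her partners' distances rise by at most $\delta$ in
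total, and no transfer increases. So neither $\|z-p\|_1$ nor $\|z\|_2$ increases.
Doing this for each agent in turn, we see that it suffices to compare $(x,y)$ with
the allocations $z=(\tilde x,\tilde y)\in K$ that satisfy $z\le p$.

For these allocations, which include $(x,y)$, we have
$\|z-p\|_1=s_S+d_D-2\tilde x_S$. Taking $T=T_r$ in the run that produces $x$, we
get from~(\ref{eq:fill})
\[
\tilde x_S\;=\;\tilde x_T+\tilde x_{S\setminus T}
\;\le\;d_{f(T)}+s_{S\setminus T}\;=\;x_S .
\]
So $(x,y)$ minimizes the distance to $p$. If $z$ does too, then $\tilde x_S=x_S$
and hence $\tilde y_D=y_D$. Lemma~\ref{lem:fill}, applied once to each side, gives
$\|x\|_2\le\|\tilde x\|_2$ and $\|y\|_2\le\|\tilde y\|_2$. So $(x,y)$ is a best
fit, and Lemma~\ref{lem:fit} gives the second assertion.
\qed

\medskip

The consequence for Megiddo's algorithm~\cite{meg74,meg77} noted in~\cite{cs11}
follows in the same way. Consider any network with public arc capacities and with
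disjoint sets of sources and sinks. Each source or sink is an agent with
single-peaked preferences over the amount she sends or receives, and her reported
peak serves as her capacity. A maximum flow is {\em lexicographically optimal} if
its vector of source amounts and its vector of sink amounts, each sorted in
increasing order, are lexicographically largest among maximum flows.

\begin{corollary}
In this setting, selecting a lexicographically optimal flow is peak group
strategyproof.
\end{corollary}

\noindent
{\bf Proof.}
Let $K$ be the convex set of nonnegative allocations implemented by flows that
respect the public capacities. The reduction to $z\le p$ works as above, with flow
removed along the paths of a path decomposition. Among the allocations $z\le p$,
those closest to $p$ are the ones given by maximum flows. The source vectors of
maximum flows are the bases of a polymatroid, as are the sink
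vectors~\cite{meg74}, and the lexicographically optimal base of a polymatroid is
its base of least Euclidean norm~\cite{fuj}. So the selected allocation is a best
fit, and Lemma~\ref{lem:fit} applies.
\qed

\section{Conclusions}

In both models, peak group strategyproofness holds because the egalitarian
mechanism selects a best fit in a fixed convex set. Lemma~\ref{lem:fit} also shows
that an agent who changes her reported peak without changing her own transfer
changes no one else's.

Hiding a link changes the feasible set, so the argument does not extend to reports
of links. The conclusion does not extend either, even for coalitions of suppliers
in the two-sided model. Let suppliers $1,2,3$ have peaks $2,1,2$, and let demanders
$\alpha$ and $\beta$ each have peak $2$. Link suppliers $1$ and $2$ to both
demanders, and supplier $3$ to $\beta$ only. The suppliers' egalitarian transfers
are $(3/2,1,3/2)$. If supplier $1$ hides her link to $\beta$ and supplier $2$ hides
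hers to $\alpha$, the transfers become $(2,1,1)$: supplier $1$ gains and supplier
$2$ stays at her peak. The separate statement about links
in~\cite[Theorem 4]{cs11} therefore needs a weaker notion of group
strategyproofness than the one used here, such as one that counts only deviations
from which every member strictly gains.

Finally, the proof of Lemma~\ref{lem:fit} works with any strictly convex
tie-breaking function that does not depend on the reports. We leave open which
efficient, peak group strategyproof mechanisms for the two models arise in this
way.

\end{document}
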